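\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\title{Decompounding under local smoothness:\\
minimax rates, adaptation and an exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the density of $\xi$ at a point $x$ from a sample of random sums
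$X=\xi_1+\dots+\xi_N$, where the law of $N$ is known and $\P(N=1)>0$.
Belomestny, Morozova and Panov obtained the rate of direct density estimation
in this model when the characteristic function of $\xi$ decays polynomially
with exponent above $3/2$. We require smoothness $s>0$ only near $x$ and allow
jumps, poles and atoms elsewhere. The characteristic function is bounded by a
monotone envelope $\omega$, which need not decay at all. We determine the
minimax rate in terms of $s$, $\omega$ and the second smallest value $m$ of
$N$. It equals the direct rate $n^{-2s/(2s+1)}$ if and only if $\omega^m$ is
integrable, and every exponent down to $s/(s+1)$ occurs. A single data-driven
estimator attains all these rates with $n$ replaced by $n/\log n$, and this
loss is unavoidable. For supersmooth densities we close the logarithmic gap
between the known bounds and find the exact asymptotic minimax constant.
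\end{abstract}

\noindent\textit{Keywords:} compound models, decompounding, local smoothness,
minimax rates, adaptation.

\section{Introduction}

Suppose that we observe $n$ independent copies $X_1,\dots,X_n$ of the random
sum
\begin{equation}\label{model}
X=\sum_{k=1}^N\xi_k .
\end{equation}
The summands are independent copies of a variable $\xi$ with unknown law $\mu$,
and the count $N\ge1$ is independent of them, with known probabilities
$\pp_k=\P(N=k)$. Decompounding is the recovery of $\mu$ from these data. It
rests on the identity
\[
\phi_X(u)=\PP(\phi_\xi(u)),\qquad \PP(z)=\sum_{k\ge1}\pp_kz^k,
\]
between the characteristic functions of $X$ and $\xi$. For Poisson counts the
problem was posed by \citet{BG}. Kernel estimates of the density $p_\xi$ were
studied by \citet{vEGS}, and adaptive estimates over Besov balls by
\citet{Coca}. \citet{BP} treated general counts and positive summands by series
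inversion.

Minimax rates for general counts are due to \citet*{BMP}, referred to below as
BMP. They consider the class $\mathcal C(\beta,M)$ of densities with
$|\phi_\xi(u)|\le M(1+|u|)^{-1-\beta}$ and the class $\mathcal E(\gamma,M)$ of
densities with $|\phi_\xi(u)|\le Me^{-c_\gamma|u|^\gamma}$. Their Theorems 2.1
and 2.3 bound the pointwise mean squared error, conditionally on an event on
which $\PP$ can be inverted. On $\mathcal C(\beta,M)$ with $\beta>1/2$ the bound
is $n^{-2\beta/(2\beta+1)}$, and their Theorem 2.4 gives a matching lower bound.
On $\mathcal E(\gamma,M)$ the upper bound is
$(\log n)^{\max(1,2-2\gamma)/\gamma}/n$, while the lower bound is $1/n$.
Adaptation without restrictions on the class is left open there.

These hypotheses are global, and they exclude many standard models of claim
sizes. The exponential and Pareto densities have a jump, a gamma density with
small shape parameter has a pole, and a policy limit creates an atom. Yet these
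laws are smooth near most points, so it is natural to assume smoothness only
near the point $x$ of interest. With direct observations, the behaviour of the
law far from $x$ is irrelevant to the rate. In model \eqref{model} it can
matter, because several distant singularities may add up to $x$. The closest
earlier result on this question concerns L\'evy processes, and hence Poisson
counts. Under local H\"older smoothness $s$, \citet[Theorem 3.5]{Kappus} obtains
the upper bound $n^{-2s/(2s+1)}$ under global integrability conditions on two
derivatives of the characteristic exponent, and the upper bound $n^{-s/(s+1)}$
without them. She refers to her thesis for lower bounds, and she adapts up to
logarithmic factors.

\medskip
\textit{Contribution.} Let $m=\min\{k\ge2:\pp_k>0\}$. Our main result gives the
minimax rate when $\mu$ has smoothness $s>0$ near $x$ and $|\phi_\xi|$ is
bounded by a monotone envelope. In particular, if
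$|\phi_\xi(u)|\lesssim|u|^{-a}$ with $0\le a\le1+s$, the minimax mean squared
error is of order
\begin{equation}\label{table}
\begin{cases}
n^{-2s/(2s+1)}, & a>1/m,\\
(n/\log n)^{-2s/(2s+1)}, & a=1/m,\\
n^{-2s/(2s+2-ma)}, & a<1/m.
\end{cases}
\end{equation}
The polynomial case of BMP is the half-line $a=1+s>3/2$ in this diagram, and the
two rates of Kappus are its extreme values. To our knowledge, the threshold, the
intermediate rates and their dependence on the law of $N$ are new. Secondly, we
answer the adaptation question of BMP, with a logarithmic loss that we prove to
be necessary. Thirdly, we find the minimax risk on $\mathcal E(\gamma,M)$ up to a
factor $1+o(1)$. All our risk bounds are unconditional.

\medskip
\textit{Structure.} Section \ref{sec:main} defines the estimator. Subsection
\ref{sec:nonas} gives a nonasymptotic bound (Theorem \ref{thm:nonas}), and
Subsection \ref{sec:ex} checks its assumptions in examples. Subsection
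\ref{sec:rates} contains the upper bounds (Theorem \ref{thm:up}), the lower
bounds (Theorem \ref{thm:low}) and the results on adaptation (Theorem
\ref{thm:ad}). Section \ref{sec:disc} discusses their scope. Proofs are given in
Section \ref{sec:proofs}, apart from an information inequality proved in
Appendix \ref{app}.

\section{Main results}\label{sec:main}

We assume throughout that $0<\pp_1<1$ and $B:=\E[N^2]<\infty$. Then $|\PP'|$ and
$|\PP''|$ are at most $B$ on the closed unit disc $\D$. We write
$\phi_f(u)=\int e^{\ii uy}f(y)\,dy$. The inversion of $\PP$ is governed by the
condition
\begin{equation}\label{A}
\sup_{u\in\R}\frac1{|\PP'(\phi_\xi(u))|}<\varkappa ,
\end{equation}
where $\varkappa\ge1$ need not be known. The assumptions of BMP imply \eqref{A}
for some $\varkappa$. Indeed, their conditioning event bounds the derivative of
$\PP^{-1}$ at $\phi_X(u)$, which is $1/\PP'(\phi_\xi(u))$.

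Like BMP, we solve the equation $\PP(z)=\widehat\phi_X(u)$, where
$\widehat\phi_X(u)=n^{-1}\sum_je^{\ii uX_j}$, and then invert the Fourier
transform. We select the solution by continuation from $u=0$, as is done with the
distinguished logarithm in \citet{vEGS}. Newton's method turns this into an
estimator that is defined for every sample. Let $\Pi_R$ be the nearest-point
projection of $\C$ onto $\{|z|\le R\}$. For $z\in\D$ and $w\in\C$ put
\[
D(z)=\frac1{\PP'(z)}\quad(\text{with }1/0:=0),\qquad
T_w(z)=z+D(z)\bigl(w-\PP(z)\bigr),\qquad S_w=\Pi_1\circ T_w .
\]
First, set $z_0=1$ and $z_j=S_{\widehat\phi_X(j/n)}(z_{j-1})$ for
$j=1,\dots,n^2$. Next, for $u\in[0,n]$, let $\widetilde\phi(u)$ be the result of
applying $S_{\widehat\phi_X(u)}$ to $z_{\lfloor nu\rfloor}$ exactly
$\lceil\log_2n\rceil$ times, and put
\[
\widehat\phi_\xi(u)=\Pi_2\bigl(T_{\widehat\phi_X(u)}(\widetilde\phi(u))\bigr).
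\]
Extend $\widetilde\phi$ and $\widehat\phi_\xi$ to $[-n,0)$ by complex
conjugation. In summary,
\[
\boxed{X_1,\dots,X_n\ \to\ \widehat\phi_X\ \to\ (z_j)\ \to\ \widetilde\phi\
\to\ \widehat\phi_\xi\ \to\ \widehat p_U .}
\]
For the last step, let $\phi_K:\R\to[0,1]$ be an even measurable function that
vanishes outside $[-1,1]$. Let $K$ be its inverse Fourier transform and
$K_U(y)=UK(Uy)$. For $1\le U\le n$ we define the real-valued estimator
\begin{equation}\label{est}
\widehat p_U(x)=\frac1{2\pi}\int_{-U}^Ue^{-\ii ux}\phi_K(u/U)\,
\widehat\phi_\xi(u)\,du .
\end{equation}
We use two kernels. The \emph{sinc kernel} has $\phi_K=1_{[-1,1]}$. The
\emph{flat-top kernel} has a fixed $\phi_K\in C^\infty(\R)$ equal to $1$ on
$[-1/2,1/2]$.

\subsection{Nonasymptotic bounds}\label{sec:nonas}

Our first result compares $\widehat p_U$ with an ordinary kernel estimate built
from $X_1,\dots,X_n$. It does not require $\mu$ to have a density. Put
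\[
\Phi_k(U)=\int_{-U}^U|\phi_\xi(u)|^k\,du .
\]

\begin{theorem}\label{thm:nonas}
Let $\mu$ satisfy \eqref{A}, and let $n\ge2$ be such that
\begin{equation}\label{T}
\E\min(2,|\xi|/n)\le\frac1{8\varkappa B}.
\end{equation}
Then for all $x\in\R$ and $1\le U\le n$,
\begin{equation}\label{lin}
\widehat p_U(x)-K_U*\mu(x)
=\frac1{n\pp_1}\sum_{j=1}^n\bigl(K_U(x-X_j)-\E K_U(x-X)\bigr)+\Delta_U ,
\end{equation}
where
\[
\E\Delta_U^2\lesssim\frac{\Phi_m(2U)\,\Phi_{m-1}(U)}n+\frac{U^2}{n^2}.
\]
Moreover,
\begin{equation}\label{var}
\E\bigl(\widehat p_U(x)-K_U*\mu(x)\bigr)^2\lesssim\frac{\Sigma(U)}n,\qquad
\Sigma(U):=U+K_U^2*\mu(x)+U\Phi_m(2U).
\end{equation}
The implied constants depend only on $\varkappa$ and the law of $N$.
\end{theorem}

Every law satisfies \eqref{T} for all large $n$. If $\phi_\xi\in L^1(\R)$, as in
Theorem 2.1 of BMP, then \eqref{var} with the sinc kernel gives
\[
\E\bigl(\widehat p_U(x)-p_\xi(x)\bigr)^2\lesssim
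\Bigl(\int_{|u|>U}|\phi_\xi(u)|\,du\Bigr)^2
+\bigl(1+\|\phi_\xi\|_1\bigr)\frac Un .
\]
Their bound is conditional, and it contains a further term of order
$U^2n^{-3/2}$, which exceeds $U/n$ as soon as $U>\sqrt n$.

\subsection{Examples}\label{sec:ex}

\begin{example}
Let $N$ take the values $1$ and $m$ with probabilities $p$ and $1-p$. Then
$\PP'(z)=p+m(1-p)z^{m-1}$, so \eqref{A} holds for every $\mu$ if $p>m/(m+1)$.
For $m=2$ it also holds for every $p$ if $\operatorname{Re}\phi_\xi\ge0$, as is
the case for exponential summands.
\end{example}

\begin{example}\label{ex:pois}
For the Poisson law with parameter $\lambda$, conditioned to be positive, we
have $|\PP'|\ge\lambda e^{-\lambda}/(e^\lambda-1)$ on $\D$. For the geometric
law $\pp_k=p(1-p)^{k-1}$ we have $|\PP'|\ge p/(2-p)^2$ on $\D$. In both cases
$m=2$, and \eqref{A} holds for every $\mu$ and every value of the parameter. The
sufficient condition of BMP that does not involve $\mu$ requires
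$\lambda<\log2$ and $p>1/2$, respectively.
\end{example}

\begin{example}
Let $N$ be as in Example \ref{ex:pois}, and let $\xi$ have the gamma law with
shape $a$, so that $|\phi_\xi(u)|=(1+u^2)^{-a/2}$. The rate of BMP requires
$a>3/2$ and equals $n^{-(2a-2)/(2a-1)}$. By Theorem \ref{thm:ad} below, for
every $a>0$ and $x>0$, our adaptive estimator has risk $O(n^{-1+\delta})$ for all
$\delta>0$. This remains true if $\xi$ is capped at a limit above $x$.
\end{example}

\subsection{Minimax rates of convergence}\label{sec:rates}

For $L\ge1$, let $\mathcal R(\varkappa,L)$ be the set of laws that satisfy
\eqref{A} and $\E\log(1+|\xi|)<L$. The logarithmic moment serves only to make
\eqref{T} hold uniformly for large $n$, through the bound
\[
\E\min(2,|\xi|/n)\le n^{-1/2}+\frac{2L}{\log(1+\sqrt n)} .
\]

For $s>0$ and a bounded continuous function $f$, put
\[
\|f\|_{(s)}=\|f\|_\infty+\sup_{U\ge1}U^s\|f-K_U*f\|_\infty ,
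\]
where $K$ is the flat-top kernel. This is one of the usual norms on the
H\"older--Zygmund space of order $s$. We shall need only the two bounds
\begin{equation}\label{emb}
\|f\|_{(s)}\le C_s\max_{0\le j\le\lceil s\rceil}\|f^{(j)}\|_\infty,\qquad
\|f\|_{(s)}\le C_s\sup_u\,(1+|u|)^{1+s}|\phi_f(u)| .
\end{equation}
The first follows from Taylor's formula, since $K$ is a Schwartz function with
integral one and vanishing higher moments. The second, for integrable $f$,
follows from Fourier inversion.

We call $\mu$ \emph{$(s,L)$-smooth at $x$} if its restriction to
$(x-1/L,x+1/L)$ equals $f(y)\,dy$ for some $f$ with $\|f\|_{(s)}\le L$. The
target of estimation is then $p_\xi(x):=f(x)$. An \emph{$s$-envelope} is a
nonincreasing function $\omega:[0,\infty)\to(0,1]$ with
$\omega(u)\ge\min(1,u^{-1-s})$. The choice $\omega\equiv1$ is allowed. Define
\begin{align*}
\F_x(s,\omega)&=\bigl\{\mu\in\mathcal R(\varkappa,L):\ \mu\text{ is
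$(s,L)$-smooth at }x,\ \ |\phi_\xi(u)|\le L\,\omega(|u|)\text{ for all }u\bigr\},\\
\mathcal E^*&=\mathcal E(\gamma,M)\cap\mathcal R(\varkappa,L).
\end{align*}
By \eqref{emb}, the class $\mathcal C(\beta,M)\cap\mathcal R(\varkappa,L)$
corresponds, up to changes of $M$ and $L$, to $s=\beta$ and
$\omega(u)=\min(1,u^{-1-\beta})$. For the same reason, a polynomial envelope
decaying faster than $u^{-1-s}$ would merely increase $s$.

To describe the rates, put
\[
W(U)=\int_0^U\omega(u)^m\,du .
\]
For $t\ge1$, let $U(t)\ge1$ be the unique solution of $U^{2s+1}W(U)=t$, and set
\begin{equation}\label{rate}
r(t)=r_{s,\omega}(t)=U(t)^{-2s}=\Bigl(\frac{W(U(t))}t\Bigr)^{2s/(2s+1)},
\qquad V_n=\Bigl(\frac{\log n}{2c_\gamma}\Bigr)^{1/\gamma}.
\end{equation}
From now on, constants in statements about a class may depend on its parameters
and on the law of $N$. In the upper bounds they do not depend on $x$. We write
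$p_X$ for the density of $X$.

\begin{theorem}[Upper bounds]\label{thm:up}
(i) Use the flat-top kernel. If $\mu$ satisfies \eqref{A} and \eqref{T} and is
$(s,L)$-smooth at $x$, then for $1\le U\le n$,
\begin{equation}\label{locrisk}
\E\bigl(\widehat p_U(x)-p_\xi(x)\bigr)^2\lesssim
U^{-2s}+\frac Un\bigl(1+\Phi_m(2U)\bigr).
\end{equation}
In particular, for every $s>0$, every $s$-envelope $\omega$ and all large $n$,
\[
\sup_{\mu\in\F_x(s,\omega)}\E\bigl(\widehat p_{U(n)}(x)-p_\xi(x)\bigr)^2
\lesssim r(n).
\]

(ii) Let $\gamma>0$. Use the sinc kernel, and define $U_n$ by
$2c_\gamma U_n^\gamma=\log n+\sqrt{\log n}$. Then, uniformly in
$\mu\in\mathcal E^*$ and $x\in\R$,
\[
\E\bigl(\widehat p_{U_n}(x)-p_\xi(x)\bigr)^2
=\frac{V_n}{\pi\pp_1^2\,n}\bigl(p_X(x)+o(1)\bigr).
\]
\end{theorem}

By \eqref{locrisk}, local smoothness yields the direct rate $n^{-2s/(2s+1)}$
whenever $\phi_\xi\in L^m(\R)$. This covers every square integrable density, and
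so every bounded one. The next theorem shows that both parts of Theorem
\ref{thm:up} are sharp. The infima are over all estimators based on
$X_1,\dots,X_n$.

\begin{theorem}[Lower bounds]\label{thm:low}
Fix $x\in\R$.

(i) Let $s>0$, let $\omega$ be an $s$-envelope and let $\varkappa>1/\pp_1$. If
$L$ is large enough, then for all $n$,
\[
\inf_{\widetilde p}\ \sup_{\mu\in\F_x(s,\omega)}
\E\bigl(\widetilde p-p_\xi(x)\bigr)^2\gtrsim r(n).
\]

(ii) If $\mathcal E^*$ is not empty, then
\[
\liminf_{n\to\infty}\frac n{V_n}\inf_{\widetilde p}\ \sup_{\mu\in\mathcal E^*}
\E\bigl(\widetilde p-p_\xi(x)\bigr)^2
\ge\frac1{\pi\pp_1^2}\sup_{\mu\in\mathcal E^*}p_X(x)>0 .
\]
\end{theorem}

The condition $\varkappa>1/\pp_1$ is needed for any absolutely continuous law to
satisfy \eqref{A}, because $\PP'(0)=\pp_1$.

Thus $r(n)$ is the minimax rate on $\F_x(s,\omega)$. By \eqref{rate}, it is of
order $n^{-2s/(2s+1)}$ \emph{if and only if} $\int_0^\infty\omega^m<\infty$. For
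$\omega(u)=\min(1,u^{-a})$, the function $W(U)$ is of order $1$, $\log U$ or
$U^{1-ma}$ according as $ma>1$, $ma=1$ or $ma<1$. This gives \eqref{table}.

On $\mathcal E^*$, the two theorems identify the minimax risk up to a factor
$1+o(1)$. Constants of this type are known for analytic densities from direct
observations \citep{GoL} and from censored ones \citep{Belitser}. For Poisson
counts, the factor $p_X(x)/\pp_1^2$ appears in the variance expansion of
\citet{vEGS}.

\medskip
The cutoffs in Theorem \ref{thm:up} depend on unknown parameters. We choose the
cutoff from the data by the comparison method of \citet{Lepski} and \citet{GL}.
Even the order of the variance is unknown here, so the penalty has to be
estimated. Use the flat-top kernel and the grid
$\mathcal U_n=\{2^j:j\ge1,\ 2^j\le n/\log^3n\}$. Put
$\widehat D(u)=\Pi_{\sqrt n}\bigl(D(\widetilde\phi(u))\bigr)$ and
\begin{gather*}
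\widehat\ell_U(y)=\frac1{2\pi}\int_{-U}^Ue^{\ii u(y-x)}\phi_K(u/U)
\widehat D(u)\,du,\qquad
\widehat v_U=U+\frac1n\sum_{j=1}^n\widehat\ell_U(X_j)^2,\\
\lambda_U=12\sqrt{\frac{\widehat v_U\log U}n},\qquad
A(U)=\max_{U'\in\mathcal U_n,\ U'\ge U}
\bigl(|\widehat p_{U'}(x)-\widehat p_U(x)|-\lambda_{U'}-\lambda_U\bigr)_+ .
\end{gather*}
Let $\widehat U$ be the smallest minimiser of $A(U)+\lambda_U$ over
$\mathcal U_n$, and let $\widehat p(x)=\widehat p_{\widehat U}(x)$. This
estimator uses only the data and the law of $N$.

\begin{theorem}[Adaptation]\label{thm:ad}
(i) Let $\mu$ satisfy \eqref{A} and \eqref{T} and have a continuous density near
$x$. Put $b(U)=\sup_{U'\ge U}|K_{U'}*\mu(x)-p_\xi(x)|$. There are $n_0$ and $C$,
depending only on $\varkappa$ and the law of $N$, such that for $n\ge n_0$,
\begin{equation}\label{oracle}
\E\bigl(\widehat p(x)-p_\xi(x)\bigr)^2\le
C\min_{U\in\mathcal U_n}\Bigl\{b(U)^2+\frac{\Sigma(U)\log U}n\Bigr\}.
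\end{equation}
Consequently, the maximal risk of $\widehat p(x)$ is $O(r_{s,\omega}(n/\log n))$
on every class $\F_x(s,\omega)$, and $O(V_n\log\log n/n)$ on every class
$\mathcal E^*$.

(ii) Let $0<s<s'$, let $\omega$ be an $s$-envelope and let $\omega'$ be an
$s'$-envelope. Suppose that either $\omega'=\omega$, or both $\omega^m$ and
$(\omega')^m$ are integrable. Let $\varkappa>1/\pp_1$ and let $L$ be large
enough. If the maximal risk of a sequence of estimators on $\F_x(s',\omega')$ is
$O(r_{s',\omega'}(n)\log^cn)$ for some $c$, then its maximal risk on
$\F_x(s,\omega)$ is $\gtrsim r_{s,\omega}(n/\log n)$ for all large $n$.
\end{theorem}

\begin{remark}
On the classes $\mathcal C(\beta,M)\cap\mathcal R(\varkappa,L)$, the estimator
$\widehat p(x)$ attains $(n/\log n)^{-2\beta/(2\beta+1)}$ for all $\beta>0$,
$M$, $\varkappa$ and $L$ at once. By part (ii), the logarithm cannot be removed.
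The oracle inequality in Theorem 2.5 of BMP has no logarithm, but this is no
contradiction. It assumes $\beta\le\bar\beta$ and allows only cutoffs
$O(n^\delta)$ with $\delta<1/(2\bar\beta+1)$, a range that excludes the optimal
cutoff $n^{1/(2\beta+1)}$.
\end{remark}

\section{Discussion}\label{sec:disc}

Expansion \eqref{lin} gives a common explanation of our results. The fine
structure of $\mu$ near $x$ is carried by the observations with $N=1$, and those
with $N\ge m$ form a background. If $\phi_\xi\in L^m(\R)$, the background has a
bounded density and affects only the constant. In Theorem \ref{thm:up}(ii) it
replaces the factor $p_\xi(x)$ of direct estimation by $p_X(x)/\pp_1^2$. The
relative efficiency is therefore $\pp_1\,\P(N=1\mid X=x)$. Otherwise, the
background can reach the height $W(U)$ within distance $1/U$ of $x$, and the rate
changes.

We have kept the assumptions $\pp_1>0$, $\E[N^2]<\infty$ and \eqref{A} of BMP.
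Our uniform statements also use a logarithmic moment of $\xi$, which is not
needed for a fixed law. The lower bounds on $\F_x(s,\omega)$ are proved for large
$L$, and they use summands of both signs. We have not determined the exact
constant on these classes, nor whether the factor $\log\log n$ in Theorem
\ref{thm:ad}(i) is necessary in this model.

\section{Proofs}\label{sec:proofs}

Write $\phi=\phi_\xi$ and $\eps=\widehat\phi_X-\phi_X$, and note that
$|\phi_X|\le|\phi|$. Hoeffding's inequality, applied to the real and imaginary
parts, gives $\P(|\eps(u)|>y)\le4e^{-ny^2/4}$. Hence
\begin{equation}\label{hoef}
\E\exp\bigl(n|\eps(u)|^2/8\bigr)\le5,\qquad \E|\eps(u)|^4\lesssim n^{-2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:nonas}}

Put $\rho=1/(4\varkappa B)\le1/4$ and $e_0=\rho/(8\varkappa)$, and consider the
event
\[
\Omega_n=\{|\eps(j/n)|\le e_0\text{ for }j=1,\dots,n^2\}.
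\]
It satisfies $\P(\Omega_n^c)\le4n^2e^{-ne_0^2/4}\lesssim n^{-3}$.

\begin{lemma}\label{lem:newton}
Assume \eqref{A} and \eqref{T}. On $\Omega_n$ we have, for all $|u|\le n$,
\begin{align}
\bigl|\widehat\phi_\xi(u)-\phi(u)-D(\phi(u))\eps(u)\bigr|
&\lesssim|\eps(u)|^2+n^{-2},\label{N1}\\
\bigl|\widehat D(u)-D(\phi(u))\bigr|
&\lesssim|\eps(u)|+\sqrt n\,|\eps(u)|^2+n^{-2}
\qquad\text{if }n\ge4\varkappa^2.\label{N2}
\end{align}
\end{lemma}

\begin{proof}
By conjugation we may take $u\ge0$. Write $a=\phi(u)$, $e=\eps(u)$ and
$w=\widehat\phi_X(u)=\PP(a)+e$. Let $z\in\D$ satisfy $|z-a|\le\rho$. Then
$|\PP'(z)|\ge1/\varkappa-B\rho\ge1/(2\varkappa)$, so
\begin{equation}\label{D}
|D(z)|\le2\varkappa,\qquad|D(z)-D(a)|\le2\varkappa^2B|z-a|.
\end{equation}
Since $T_w(z)-a=D(z)\{e+\PP(a)-\PP(z)-\PP'(z)(a-z)\}$, Taylor's formula gives
\begin{equation}\label{quad}
|T_w(z)-a-D(z)e|\le\varkappa B|z-a|^2\le|z-a|/4 .
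\end{equation}
The projection $\Pi_1$ does not increase the distance to $a\in\D$. Therefore
\begin{equation}\label{contr}
|S_w(z)-a|\le|T_w(z)-a|\le2\varkappa|e|+|z-a|/4,
\end{equation}
and the right-hand side is at most $\rho/2$ if $|e|\le e_0$.

By \eqref{T}, $|\phi(u)-\phi(u')|\le\rho/2$ whenever $|u-u'|\le1/n$. Starting
from $z_0=\phi(0)$, induction and \eqref{contr} show that
$|z_j-\phi(j/n)|\le\rho/2$ for all $j$ on $\Omega_n$. Hence
$|z_{\lfloor nu\rfloor}-\phi(u)|\le\rho$ for every $u\in[0,n]$.

Suppose that $|\eps(u)|\le e_0$. By \eqref{contr}, all the iterates defining
$\widetilde\phi(u)$ stay within $\rho$ of $\phi(u)$, and
\[
|\widetilde\phi(u)-\phi(u)|\le3\varkappa|\eps(u)|+n^{-2}.
\]
The projection $\Pi_2$ has no effect, by \eqref{contr}. Neither has
$\Pi_{\sqrt n}$ when $n\ge4\varkappa^2$, by \eqref{D}. Both claims now follow
from \eqref{D} and \eqref{quad} with $z=\widetilde\phi(u)$.

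If $|\eps(u)|>e_0$, the left-hand sides of \eqref{N1} and \eqref{N2} are at most
$3+2\varkappa$ and $2\sqrt n$. The claims then follow from
$1\le|\eps(u)|^2/e_0^2$.
\end{proof}

Define
\[
\ell_U(y)=\frac1{2\pi}\int_{-U}^Ue^{\ii u(y-x)}\phi_K(u/U)D(\phi(u))\,du,
\qquad Z_U=\frac1n\sum_{j=1}^n\bigl(\ell_U(X_j)-\E\ell_U(X)\bigr).
\]
The function $\ell_U$ is real, and $\|\ell_U\|_\infty\le\varkappa U$. Replacing
$\widehat\phi_\xi$ by $\phi$ in \eqref{est} gives $K_U*\mu(x)$, and replacing it
by $D(\phi)\eps$ gives $Z_U$. Thus \eqref{N1} yields
\begin{equation}\label{dec}
\widehat p_U(x)-K_U*\mu(x)=Z_U+R_U,\qquad
|R_U|\lesssim\int_{-U}^U|\eps(u)|^2du+\frac U{n^2}\quad\text{on }\Omega_n .
\end{equation}
Also $|R_U|\lesssim U$ always. By \eqref{hoef} and the Cauchy--Schwarz
inequality, $\E R_U^2\lesssim U^2/n^2$.

Now write $\ell_U(y)=K_U(x-y)/\pp_1+\ell_U^\circ(y)$, where $\ell_U^\circ$ is
defined like $\ell_U$ with $D(\phi)-1/\pp_1$ in place of $D(\phi)$. As $\pp_k=0$
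for $1<k<m$,
\[
\Bigl|D(\phi)-\frac1{\pp_1}\Bigr|
=\frac{|\PP'(\phi)-\pp_1|}{\pp_1|\PP'(\phi)|}
\le\frac{\varkappa B}{\pp_1}|\phi|^{m-1}.
\]
Expanding the square, we get
\[
\E\ell_U^\circ(X)^2\lesssim\int_{-U}^U|\phi(u)|^{m-1}
\int_{-U}^U|\phi(v)|^{m-1}|\phi(u-v)|\,dv\,du\le\Phi_{m-1}(U)\,\Phi_m(2U).
\]
Here H\"older's inequality with exponents $m/(m-1)$ and $m$ was applied to the
inner integral. Since $\Delta_U$ is the sum of $R_U$ and the centred empirical
mean of $\ell_U^\circ$, the first assertion follows.

The Fourier transform of $K_U^2$ is
$(2\pi)^{-1}\phi_K(\cdot/U)*\phi_K(\cdot/U)$. It is bounded by $U/\pi$ and
vanishes outside $[-2U,2U]$. Hence $K_U^2*\mu^{*k}(x)\le U\Phi_m(2U)$ for all
$k\ge m$, and so $\E K_U(x-X)^2\le K_U^2*\mu(x)+U\Phi_m(2U)$. Together with
$\Phi_{m-1}(U)\le2U$, this gives
\begin{equation}\label{v}
v_U:=U+\E\ell_U(X)^2\lesssim\Sigma(U).
\end{equation}
Now \eqref{var} follows from \eqref{dec}, because $U^2/n^2\le U/n$. \qed

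\subsection{Proof of Theorem \ref{thm:up}}

(i) Let $f$ be as in the definition of $(s,L)$-smoothness. Then
\[
K_U*\mu(x)-p_\xi(x)=(K_U*f-f)(x)
+\int_{|y-x|\ge1/L}K_U(x-y)\bigl(\mu(dy)-f(y)\,dy\bigr).
\]
Since $K$ is a Schwartz function, both the supremum and the integral of $|K_U|$
over $\{|y|\ge1/L\}$ are $O(U^{-s})$. Splitting $K_U^2*\mu(x)$ over the same two
regions and using $\|K_U\|_2^2\le U$, we obtain
\begin{equation}\label{bias}
|K_U*\mu(x)-p_\xi(x)|\lesssim U^{-s},\qquad K_U^2*\mu(x)\lesssim U
\qquad(U\ge1).
\end{equation}
With \eqref{var}, this proves \eqref{locrisk}. Since $\omega$ is nonincreasing
and equals $1$ on $[0,1]$, we have $W(2U)\le2W(U)$ and $1\le W(U)\le U$ for
$U\ge1$. Hence $\Sigma(U)\lesssim UW(U)$ on $\F_x(s,\omega)$. For $U=U(n)$, both
$U^{-2s}$ and $UW(U)/n$ equal $r(n)$.

(ii) Let $U=U_n$, so that $U/V_n\to1$. All bounds below are uniform in $\mu$ and
$x$. We have
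\[
|K_U*\mu(x)-p_\xi(x)|\le\frac M\pi\int_U^\infty e^{-c_\gamma u^\gamma}du
\lesssim Ue^{-c_\gamma U^\gamma}=Un^{-1/2}e^{-\sqrt{\log n}/2}=o(n^{-1/2}).
\]
The functions $\Phi_m$ and $\Phi_{m-1}$ are bounded, so $\E\Delta_U^2=O(1/n)$.
Finally, $\E K_U(x-X)=O(1)$ and
\[
\E K_U(x-X)^2=\frac U\pi\cdot\frac1{2\pi}\int
\Bigl(1-\frac{|u|}{2U}\Bigr)_+e^{-\ii ux}\phi_X(u)\,du
=\frac U\pi\,p_X(x)+O(1),
\]
because $\int|u\,\phi_X(u)|\,du=O(1)$. By \eqref{lin}, the risk is
$Up_X(x)/(\pi\pp_1^2n)+O(\sqrt U/n)$. \qed

\subsection{Proof of Theorem \ref{thm:low}}

\textit{Part (i).} We place finitely many spikes away from $x$, so that $m$ of
them add up to $x$ and hide a perturbation of the density there. Each spike also
creates a shifted copy of the perturbation in the law of $X$. We choose the
positions so that these copies are hidden as well.

Fix $t\ge1$ and write $U=U(t)$. No constant below depends on $t$ or on the
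amplitude $\delta$ introduced in Step 3.

\smallskip
\textit{Step 1: the spike.} Let $h$ be an even Schwartz probability density such
that $\phi_h\ge0$ and $\phi_h(u)=0$ for $|u|\ge1$. For example, take
$\phi_h=\psi*\psi/\|\psi\|_2^2$, where $\psi\ge0$ is smooth, even, nonzero and
supported in $[-1/2,1/2]$. Choose $u_0\in(0,1)$ with $\phi_h\ge1/2$ on
$[-u_0,u_0]$. Let $J=\lfloor\log_2U\rfloor$ if $W$ is unbounded, and $J=0$ if $W$
is bounded. In both cases $2^J\le U$ and $W(2^{J+1})\gtrsim W(U)$. Define
\[
q(y)=\sum_{j=0}^J\alpha_j\,2^jh(2^jy),\qquad
\alpha_j=\omega(2^j)-\omega(2^{j+1})\ \ (j<J),\qquad\alpha_J=\omega(2^J).
\]
Since $\sum_{j\ge i}\alpha_j=\omega(2^i)$ for $0\le i\le J$, the function $q$ is a
probability density. In the sum $\phi_q(u)=\sum_j\alpha_j\phi_h(2^{-j}u)$, only
the terms with $2^j>|u|$ can be nonzero, and those with $2^ju_0\ge|u|$ are at
least $\alpha_j/2$. Therefore
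\[
0\le\phi_q(u)\le\omega(|u|)\,1_{\{|u|\le2^J\}},\qquad
\phi_q(u)\ge\tfrac12\,\omega(2|u|/u_0)\quad\text{for }|u|\le2^Ju_0 .
\]
If $|y|\le1/U$, then $\cos(uy)\ge1/2$ on the support of $\phi_q$. Fourier
inversion and $\phi_q\ge\phi_q^m$ give
\begin{equation}\label{spike}
q(y)\ge q^{*m}(y)\ge\frac1{2\pi}\int_0^\infty\phi_q(u)^m\,du
\gtrsim W(2^{J+1})\gtrsim W(U),\qquad|y|\le1/U .
\end{equation}
Since $h$ is a Schwartz function, each derivative of $q$ is bounded on
$\{|y|\ge1\}$ uniformly in $t$. Also $\int|y|q(y)\,dy\le\int|y|h(y)\,dy$. We write
$q_a=q(\cdot-a)$.

\smallskip
\textit{Step 2: the positions.} Put $d_1=|x|+3$ and $d_2=(m-1)(x+d_1)\ge3$, and
let
\[
Q=x+\{\pm d_1,\ \pm2d_1,\ \pm d_2,\ \pm2d_2\}.
\]
This set has at most eight points and the following properties.
\begin{itemize}
\item[(a)] Every point of $Q$ is at distance at least $3$ from $x$.
\item[(b)] The point $x=(m-1)(x+d_1)+(x-d_2)$ is a sum of $m$ points of $Q$,
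with repetitions.
\item[(c)] For each $a\in Q$ there are $a',a''\in Q$ with $x+a=a'+a''$. This
follows from $d=2d+(-d)$ and $2d=d+d$ for $d\in\{\pm d_1,\pm d_2\}$.
\end{itemize}

\smallskip
\textit{Step 3: the hypotheses.} Let $f_\circ(y)=1/(\pi(1+y^2))$. Let $\chi$ be a
smooth function supported in $[-1,1]$ with $\int\chi=0$ and $\chi(0)=1$. Fix
$\theta\in(0,1/2)$ with $\pp_1-2B\theta>1/\varkappa$, and put
\[
f_0=(1-\theta)f_\circ+\frac\theta{|Q|}\sum_{a\in Q}q_a,\qquad
\eta(y)=\delta U^{-s}\chi(U(y-x)),\qquad f_1=f_0+\eta .
\]
There is $\delta_0\in(0,1]$ such that $|\eta|\le f_0$ and $\|\eta\|_1\le\theta$
whenever $0<\delta\le\delta_0$. For such $\delta$, both $f_0$ and $f_1$ are
probability densities. We check that they belong to $\F_x(s,\omega)$ for large
$L$.

Their characteristic functions are within $2\theta$ of
$(1-\theta)e^{-|u|}\in[0,1]$. Since $\PP'\ge\pp_1$ on $[0,1]$ and $\PP'$ is
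$B$-Lipschitz on $\D$, condition \eqref{A} holds. Their logarithmic moments are
bounded, by Step 1 and $f_1\le2f_0$. Next,
\[
|\phi_\eta(u)|\lesssim U^{-1-s}(1+|u|/U)^{-1-s}\le(1+|u|)^{-1-s}\le\omega(|u|).
\]
Thus $|\phi_{f_i}(u)|\lesssim\omega(|u|)$ for $i=0,1$, and
$\|\eta\|_{(s)}\lesssim1$ by \eqref{emb}. Finally, multiply $f_0$ by a fixed
smooth function equal to $1$ on $[x-1,x+1]$ and supported in $[x-2,x+2]$. By (a)
and Step 1, every derivative of the product is bounded uniformly in $t$. So
\eqref{emb} shows that $f_0$ and $f_1$ are $(s,L)$-smooth at $x$ for large $L$.
The same argument shows that, for any given $s'$, the density $f_0$ is
$(s',L)$-smooth at $x$ for large $L$.

\smallskip
\textit{Step 4: the divergence.} Let $g_i=\sum_k\pp_kf_i^{*k}$ be the density of
$X$ under $f_i$. By Lemma \ref{lem:KL}, the Kullback--Leibler divergence
satisfies $\KL(g_1,g_0)\lesssim I_1+I_2$, where
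\[
I_1=\int\frac{\eta^2}{f_0^{*m}},\qquad I_2=\int\frac{(|\eta|*f_0)^2}{f_0^{*2}} .
\]
By (b), $f_0^{*m}\ge(\theta/8)^m\,q^{*m}(\cdot-x)$. Since $\eta$ vanishes outside
$[x-1/U,x+1/U]$, inequality \eqref{spike} gives
$I_1\lesssim\|\eta\|_2^2/W(U)$.

To bound $I_2$, we use $f_0\le f_\circ+\sum_{a\in Q}q_a$ in the numerator and
treat the at most nine terms separately. The Cauchy density satisfies
\begin{equation}\label{peetre}
f_\circ(y-z)\le2(1+z^2)f_\circ(y),\qquad f_\circ^{*2}\ge f_\circ/2 .
\end{equation}
Hence $|\eta|*f_\circ\lesssim\|\eta\|_1f_\circ$ and $f_0^{*2}\gtrsim f_\circ$, so
\[
\int\frac{(|\eta|*f_\circ)^2}{f_0^{*2}}\lesssim\|\eta\|_1^2
\le\frac{2\|\eta\|_2^2}U\le\frac{2\|\eta\|_2^2}{W(U)} .
\]
For $a\in Q$, property (c) gives $f_0^{*2}\gtrsim q_{a'}*q_{a''}=q_x*q_a$. By
\eqref{CS} and \eqref{spike},
\[
\int\frac{(|\eta|*q_a)^2}{f_0^{*2}}\lesssim\int\frac{(|\eta|*q_a)^2}{q_x*q_a}
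\le\int\frac{\eta^2}{q_x}\lesssim\frac{\|\eta\|_2^2}{W(U)} .
\]
Now $\|\eta\|_2^2=\delta^2U^{-2s-1}\|\chi\|_2^2$ and $U^{2s+1}W(U)=t$. So there is
a constant $C_1$ such that, for all $t\ge1$ and $0<\delta\le\delta_0$,
\begin{equation}\label{pair}
\KL(g_1,g_0)\le C_1\delta^2/t,\qquad\bigl(f_1(x)-f_0(x)\bigr)^2=\delta^2r(t).
\end{equation}

Take $t=n$ and $\delta=\delta_0$. The divergence between the two laws of the
sample is at most $C_1$. Every test between two such laws has maximal error
probability at least $e^{-C_1}/4$ \citep[Theorem 2.2(iii)]{Tsybakov}. We apply
this to the test that selects whichever of $f_0(x)$ and $f_1(x)$ is closer to
$\widetilde p$. It follows that the maximal risk is at least
$e^{-C_1}\delta_0^2\,r(n)/16$.

\medskip
\textit{Part (ii).} We use the van Trees inequality \citep{GiL} with the
squared-cosine prior, in the following form. Let $g_t$, $|t|\le t_n$, be positive
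densities that are continuously differentiable in $t$, with $\int\dot g_t=0$ and
Fisher information $\mathcal I(t)=\int\dot g_t^2/g_t$. Then every estimator
$\widetilde t$ based on $n$ independent observations satisfies
\begin{equation}\label{vT}
\sup_{|t|\le t_n}\E_t(\widetilde t-t)^2\ge
\Bigl(n\sup_{|t|\le t_n}\mathcal I(t)+\pi^2/t_n^2\Bigr)^{-1}.
\end{equation}

Fix $p_\xi\in\mathcal E^*$, and let $f_0$ be its convolution with the Cauchy
density of scale $\theta>0$. Then $\phi_{f_0}(u)=e^{-\theta|u|}\phi(u)$, which
tends to $\phi$ uniformly and in $L^1$ as $\theta\to0$. The logarithmic moment
increases by at most $\int\log(1+\theta|y|)f_\circ(y)\,dy$, which tends to zero.
The inequalities defining $\mathcal R(\varkappa,L)$ are strict, so
$f_0\in\mathcal E^*$ for small $\theta$. Moreover, $g_0=\sum_k\pp_kf_0^{*k}$ is
positive and continuous, and $g_0(x)\to p_X(x)$ as $\theta\to0$. In particular,
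the supremum in the statement is positive.

Fix such a $\theta$. By \eqref{peetre}, $f_0(y-z)\lesssim(1+z^2)f_0(y)$ for all
$y$ and $z$. This implies
\begin{equation}\label{f0}
f_0(y)\gtrsim(1+y^2)^{-1},\qquad f_0^{*2}\gtrsim f_0 .
\end{equation}
Fix $\delta\in(0,1)$. Let $\chi$ now be a Schwartz function such that
$\phi_\chi$ is even, takes values in $[0,1]$, is supported in
$\{\delta/2\le|u|\le1\}$ and has integral at least $2(1-\delta)$. Then
\begin{equation}\label{chi}
\frac{\chi(0)^2}{\|\chi\|_2^2}
=\frac{(\int\phi_\chi)^2}{2\pi\int\phi_\chi^2}\ge\frac{1-\delta}\pi .
\end{equation}
Put
\[
V=(1-\delta)V_n,\qquad t_n=\sqrt{V/n}\,\log n,\qquad\eta(y)=\chi(V(y-x)),\qquad
f_t=f_0+t\eta\quad(|t|\le t_n).
\]
We have $\int\eta=0$, and $|\eta|\lesssim f_0$ by \eqref{f0}. Hence $f_t/f_0\to1$
uniformly, and for large $n$ every $f_t$ is a density in
$\mathcal R(\varkappa,L)$. The function $\phi_\eta$ is supported in
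$\{\delta V/2\le|u|\le V\}$. On this set, for large $n$,
\[
|\phi_{f_0}(u)|\le e^{-\theta\delta V/2}Me^{-c_\gamma|u|^\gamma}
\le\tfrac M2e^{-c_\gamma|u|^\gamma},\qquad
|t\phi_\eta(u)|\le\frac{t_n}V\le\tfrac M2n^{-(1-\delta)^\gamma/2}
=\tfrac M2e^{-c_\gamma V^\gamma}.
\]
Thus $f_t\in\mathcal E^*$.

Let $g_t=\sum_k\pp_kf_t^{*k}$. Then $\dot g_t=\pp_1\eta+G_t$, where
$G_t=\sum_{k\ge2}k\pp_k\,\eta*f_t^{*(k-1)}$. The series converges uniformly and
in $L^1$, so $\int\dot g_t=0$ and $\|g_t-g_0\|_\infty\lesssim t_n\to0$. The
Cauchy--Schwarz inequality in $k$, followed by \eqref{CS}, gives
\[
\int\frac{G_t^2}{g_t}
\le\sum_{k\ge2}k^2\pp_k\int\frac{(|\eta|*f_t^{*(k-1)})^2}{f_t^{*k}}
\le B\int\frac{(|\eta|*f_t)^2}{f_t^{*2}}\lesssim V^{-2}.
\]
The last step uses $f_0/2\le f_t\le2f_0$, the bounds \eqref{f0} and
\[
|\eta|*f_0\lesssim f_0\int(1+z^2)|\eta(z)|\,dz\lesssim f_0/V .
\]
Since $g_t(y)\gtrsim(1+y^2)^{-1}$, dominated convergence gives, uniformly in
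$|t|\le t_n$,
\[
V\int\frac{\eta^2}{g_t}=\int\frac{\chi(v)^2}{g_t(x+v/V)}\,dv
\longrightarrow\frac{\|\chi\|_2^2}{g_0(x)} .
\]
Consequently $\mathcal I(t)=(1+o(1))\,\pp_1^2\|\chi\|_2^2/(Vg_0(x))$ uniformly,
while $t_n^{-2}=o(n/V)$. As $f_t(x)=f_0(x)+t\chi(0)$, inequalities \eqref{vT} and
\eqref{chi} show that the lower limit in the theorem is at least
$(1-\delta)^2g_0(x)/(\pi\pp_1^2)$. Let $\delta\to0$, then $\theta\to0$, and take
the supremum over $p_\xi\in\mathcal E^*$. \qed

\subsection{Proof of Theorem \ref{thm:ad}}

\textit{Part (i).} In the proof of \eqref{oracle}, all constants and the meaning
of ``large $n$'' depend only on $\varkappa$ and the law of $N$. Recall $v_U$ from
\eqref{v}, and put $\bar v_U=U+n^{-1}\sum_j\ell_U(X_j)^2$. Let $\Omega_n'$ be the
event that $\Omega_n$ occurs and that, for all $U\in\mathcal U_n$,
\begin{equation}\label{good}
\int_{-U}^U|\eps(u)|^2du\le\frac{64\,U\log n}n,\qquad|\bar v_U-v_U|\le v_U/2 .
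\end{equation}
By \eqref{hoef} and Jensen's inequality,
$\E\exp\{n(16U)^{-1}\int_{-U}^U|\eps|^2\}\le5$. So the first bound fails with
probability at most $5n^{-4}$. The variables $\ell_U(X_j)^2$ lie in
$[0,\varkappa^2U^2]$ and have variance at most $\varkappa^2U^2v_U$. By Bernstein's
inequality, the second bound fails with probability at most
\[
2\exp\Bigl(-\frac{nv_U}{10\varkappa^2U^2}\Bigr)
\le2\exp\Bigl(-\frac{\log^3n}{10\varkappa^2}\Bigr).
\]
Hence $1-\P(\Omega_n')\lesssim n^{-3}$.

On $\Omega_n'$, it follows from \eqref{dec}, \eqref{N2}, \eqref{good} and
$U\le n/\log^3n$ that
\[
|R_U|\lesssim\frac{U\log n}n\le\sqrt{\frac U{n\log n}},\qquad
\|\widehat\ell_U-\ell_U\|_\infty\lesssim\frac{U\log n}{\sqrt n}
\le\sqrt{\frac U{\log n}} .
\]
By the triangle inequality,
$|\widehat v_U^{1/2}-\bar v_U^{1/2}|\le\|\widehat\ell_U-\ell_U\|_\infty$. Put
$y_U=\sqrt{v_U\log U/n}$ and recall that $v_U\ge U$. For large $n$ we conclude
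that, on $\Omega_n'$,
\begin{equation}\label{pen}
|R_U|\le y_U,\qquad6y_U\le\lambda_U\le24y_U\qquad(U\in\mathcal U_n).
\end{equation}

Next, $\|\ell_U\|_\infty y_U\le\varkappa v_U\sqrt{U\log U/n}\le\varkappa v_U/\log n$.
For large $n$, Bernstein's inequality therefore gives
\[
\P(|Z_U|>5y_U)\le2\exp\Bigl(-\frac{25ny_U^2}{4v_U}\Bigr)\le2U^{-6}.
\]
Also $\E Z_U^4\lesssim U^4/n^2$, since $\|\ell_U\|_\infty\le\varkappa U$. Define
\[
\zeta=\max_{U\in\mathcal U_n}\bigl(|\widehat p_U(x)-K_U*\mu(x)|-\lambda_U\bigr)_+ .
\]
By \eqref{dec}, \eqref{pen} and the Cauchy--Schwarz inequality,
\[
\E\bigl[\zeta^21_{\Omega_n'}\bigr]
\le\sum_{U\in\mathcal U_n}\E\bigl[Z_U^21_{\{|Z_U|>5y_U\}}\bigr]
\lesssim\sum_{U\in\mathcal U_n}\frac{U^2}n\,U^{-3}\le\frac1n .
\]

Fix $U\in\mathcal U_n$. The definitions of $A$ and $\widehat U$ give
\[
|\widehat p_{\widehat U}(x)-\widehat p_U(x)|
\le A(\min(U,\widehat U))+\lambda_U+\lambda_{\widehat U}
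\le2\bigl(A(U)+\lambda_U\bigr).
\]
Moreover, $A(U)\le2b(U)+2\zeta$ and
$|\widehat p_U(x)-p_\xi(x)|\le b(U)+\zeta+\lambda_U$. Hence
\[
|\widehat p(x)-p_\xi(x)|\le5b(U)+5\zeta+3\lambda_U .
\]
We use this on $\Omega_n'$. On the complement we use
$|\widehat p(x)-p_\xi(x)|\le n+b(U)$, which holds because
$|\widehat p(x)|\le2n/\pi$ and $|K_U*\mu(x)|\le n/\pi$. The risk is thus
$\lesssim b(U)^2+y_U^2+1/n$. Since $1/n\le y_U^2$, inequality \eqref{oracle}
follows from \eqref{v}.

On $\F_x(s,\omega)$ we have $b(U)\lesssim U^{-s}$ and $\Sigma(U)\lesssim UW(U)$, as
in the proof of Theorem \ref{thm:up}(i). Let $t=n/\log n$, and let $U$ be the
power of two in $(U(t),2U(t)]$. It belongs to $\mathcal U_n$ for large $n$,
because $U(t)\le n^{1/(2s+1)}$. Then \eqref{oracle} gives the bound $O(r(t))$.

On $\mathcal E^*$ we have $b(U)\le M\int_{U/2}^\infty e^{-c_\gamma u^\gamma}du$ and
$\Sigma(U)\lesssim U$. The power of two in $(4V_n,8V_n]$ gives the stated bound.

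\medskip
\textit{Part (ii).} Write $r=r_{s,\omega}$ and $r'=r_{s',\omega'}$. We first show
that $r'(n)\lesssim n^{-2\tau}r(n)$ for some $\tau>0$. If $\omega^m$ and
$(\omega')^m$ are integrable, this is immediate from \eqref{rate}. If
$\omega'=\omega$, the definition of $r'$ and monotonicity give
\[
r'(n)\le\max\{V^{-2s'},\,VW(V)/n\}\qquad\text{for every }V\ge1 .
\]
Take $V=U(n)^\vartheta$ with $s/s'<\vartheta<1$. Then
$r'(n)\le r(n)\max\{U(n)^{2s-2s'\vartheta},U(n)^{\vartheta-1}\}$, and the claim
follows from $U(n)\ge n^{1/(2s+2)}$.

Take the densities $f_0,f_1\in\F_x(s,\omega)$ of \eqref{pair}, with $t=n/\log n$
and with $\delta\le\delta_0$ so small that $C_1\delta^2\le\tau/4$. For large $L$ we
also have $f_0\in\F_x(s',\omega')$. Its smoothness was checked in Step 3. The
envelope condition is clear if $\omega'=\omega$. In the other case $J=0$, so that
$|\phi_{f_0}(u)|\le e^{-|u|}+1_{\{|u|\le1\}}\lesssim\omega'(|u|)$.

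Let $\P_0$ and $\P_1$ be the corresponding laws of the sample, and let
$\widetilde p$ satisfy the hypothesis. For large $n$, its risk under $\P_0$ is at
most $n^{-\tau}r(n)\le n^{-\tau}r(t)$. So the event
\[
H=\bigl\{|\widetilde p-f_0(x)|\ge\delta\sqrt{r(t)}/2\bigr\}
\]
has $\P_0(H)\le4\delta^{-2}n^{-\tau}$. We conclude by a change of measure, in the
spirit of \citet{Lepski} and \citet{BL}. The data processing inequality for the
indicator of $H$ gives
\[
\P_1(H)\log\frac1{\P_0(H)}-\log2\le\KL(\P_1,\P_0)\le\frac\tau4\log n .
\]
Hence $\P_1(H)\le1/2$ for large $n$. Outside $H$ we have
$|\widetilde p-f_1(x)|\ge\delta\sqrt{r(t)}/2$. The risk under $\P_1$ is therefore
at least $\delta^2r(n/\log n)/8$. \qed

\appendix
\section{An information inequality for random sums}\label{app}

Let $a,b\ge0$ be integrable functions with $b>0$ on $\{a>0\}$, and let $\nu$ be a
probability measure. With the convention $0/0=0$, the Cauchy--Schwarz inequality
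gives $(a*\nu)^2\le\bigl((a^2/b)*\nu\bigr)(b*\nu)$. Integrating, we obtain the
familiar contraction property
\begin{equation}\label{CS}
\int\frac{(a*\nu)^2}{b*\nu}\le\int\frac{a^2}b .
\end{equation}

\begin{lemma}\label{lem:KL}
Let $f_0>0$ and $f_1=f_0+\eta$ be probability densities with $|\eta|\le f_0$, and
let $g_i=\sum_k\pp_kf_i^{*k}$. Put $I_1=\int\eta^2/f_0^{*m}$ and
$I_2=\int(|\eta|*f_0)^2/f_0^{*2}$. Then
\[
\KL(g_1,g_0)\le\frac2{\pp_m}I_1+\bigl(2\cdot4^m+32\,\E[N]\bigr)I_2 .
\]
\end{lemma}

\begin{proof}
For nonnegative integrable functions $a$ and $b$ put
$\mathcal D(a,b)=\int\{a\log(a/b)-a+b\}$. On probability densities this equals
$\KL(a,b)$. The integrand is nonnegative, jointly convex and positively
homogeneous, so $\mathcal D$ is subadditive in the pair $(a,b)$. Also
$\mathcal D(a,b)\le\int(a-b)^2/b$, because $\log y\le y-1$.

Let $k\ge2$. Since $f_1\le2f_0$,
\[
|f_1^{*k}-f_0^{*k}|
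=\Bigl|\eta*\sum_{j=0}^{k-1}f_1^{*j}*f_0^{*(k-1-j)}\Bigr|
\le2^k\,|\eta|*f_0^{*(k-1)} .
\]
Applying \eqref{CS} with $\nu=f_0^{*(k-2)}$, we get
\begin{equation}\label{chik}
\KL(f_1^{*k},f_0^{*k})\le\int\frac{(f_1^{*k}-f_0^{*k})^2}{f_0^{*k}}\le4^kI_2 .
\end{equation}
To avoid exponential growth in $k$, split the $k$ summands into at most $k/2$
blocks of size two or three. The divergence is additive over the independent
block sums, and it does not increase when they are added up. So \eqref{chik} for
two and three summands gives $\KL(f_1^{*k},f_0^{*k})\le32kI_2$ for every $k\ge2$.

Finally, we group the terms $k=1$ and $k=m$ together. By subadditivity,
\begin{align*}
\KL(g_1,g_0)
&\le\mathcal D\bigl(\pp_1f_1+\pp_mf_1^{*m},\ \pp_1f_0+\pp_mf_0^{*m}\bigr)
+\sum_{k>m}\pp_k\KL(f_1^{*k},f_0^{*k})\\
&\le\int\frac{2\eta^2+2\pp_m^2(f_1^{*m}-f_0^{*m})^2}{\pp_mf_0^{*m}}
+32\,\E[N]\,I_2 .
\end{align*}
It remains to apply \eqref{chik} with $k=m$.
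\end{proof}

\end{document}
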